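\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\ox}{\overline{x}}
\newcommand{\ux}{\underline{x}}
\newcommand{\oer}{\overline{e}}
\newcommand{\uer}{\underline{e}}
\newcommand{\oF}{\overline{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\LARGE\bf A Short Proof of Correctness and Stability of an Interval Observer for Bounded-Jacobian Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof that the interval observer of Khajenejad, Shoaib and Yong frames the true state for every gain, and is stable when the gain satisfies their Linear Matrix Inequalities (LMIs) and sign constraints. The proof covers continuous-time (CT) and discrete-time (DT) systems with nonlinear observations. Like the original, it needs the Jacobian bounds and signs to be valid on the intervals that the observer produces, which is automatic when they are global. Both theorems are read off one pair of identities for the upper and lower errors, with no appeal to embedding systems, comparison theorems, M-matrix theory or extended LMI characterizations. Furthermore, the convergence is exponential, and parts of the design conditions turn out to be unnecessary. Finally, an example shows that the condition on the intervals cannot be omitted.
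\end{abstract}

\section{Introduction}

A monitoring or control system often has to act on a state that it measures only in part. An \emph{interval observer} supplies an upper and a lower bound for that state. Its analysis has two tasks: to show that the bounds are never crossed (correctness), and to show that the gap between them closes (stability).

Such observers have been developed for biological models \cite{gouze}, linear systems \cite{mazenc} and several classes of nonlinear systems \cite{efimov,tahir}, typically by choosing gains or coordinates that make the error dynamics positive. Khajenejad, Shoaib and Yong \cite{ksy} introduced a design for nonlinear CT and DT systems in which the gain is needed only for stability. Their observer is correct for every gain \cite[Theorem 1]{ksy} and stable under LMI conditions \cite[Theorem 2]{ksy}.

Their proof builds mixed-monotone decomposition functions for the linear and nonlinear parts of the dynamics, and then invokes the framer theorem for embedding systems \cite[Proposition 3]{tight}. For stability, it combines a width estimate with a comparison lemma \cite{khalil}, the inverse-positivity of M-matrices \cite{plemmons} and two extended LMI characterizations \cite{pipeleers}. The later extensions to noisy systems \cite{hinf,chapter} retain the embedding theorem and the passage through a linear comparison system. We are not aware of a different proof for this observer.

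In this paper, we prove both theorems of \cite{ksy} from the mean value theorem and elementary facts about quadratic forms. The observer only has to be compared with the true trajectory, so its monotonicity need not be established. We write one identity for the upper error and one for the lower error. \emph{Dropping} their nonnegative terms leads to correctness, and \emph{adding} them leads to stability. In CT, the slack variable of the LMI is already a Lyapunov matrix for the nonlinear width dynamics, so only the diagonal blocks of the LMI are used. In DT, one sign constraint of \cite{ksy} is not used at all. We state explicitly one hypothesis that \cite{ksy} uses tacitly: the observer's intervals lie in the set where the Jacobian information holds. Without it, both theorems are false (Section \ref{sec:dt}).

The individual devices are not new. The closest argument is that of Tahir and A\c{c}{\i}kme\c{s}e \cite{tahir}, who apply the mean value theorem directly to the upper and lower errors of a different DT observer with linear observations. Our CT correctness step is an enclosure result of M\"uller's type \cite{muller}, which we prove by the standard device of testing with the negative part; see \cite{haraux} for a direct treatment of such invariance results. A diagonal Lyapunov matrix is used for the CT comparison system in \cite{hinf}, and the congruence that we apply to the DT LMI comes from \cite{oliveira}. Our contribution is the reduction of the theorems of \cite{ksy} to these few steps, each carried out in full below.

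\section{Preliminaries}

\emph{Notation.} Inequalities, absolute values, $\max$ and $\min$ act entrywise, $\|\cdot\|$ is the Euclidean norm, $\mathbf{1}$ is the vector of ones, and $[b,a]\triangleq\{z: b\le z\le a\}$. For a matrix or vector $M$, let $M^\oplus\triangleq\max(M,0)$ and $M^\ominus\triangleq M^\oplus-M$. A square matrix $M$ has diagonal part $M^{\rm d}$ and off-diagonal part $M^{\rm nd}$. It is \emph{Metzler} if $M^{\rm nd}\ge0$, and we write $M^{\rm m}\triangleq M^{\rm d}+|M^{\rm nd}|$. The symbols $\succ$ and $\prec$ refer to definiteness of symmetric matrices, and $J_\mu$ is the Jacobian of $\mu$.

\begin{defn}[Jacobian Sign-Stability and Corner Functions]\label{def:jss}
A differentiable mapping $\mu$ is Jacobian sign-stable (JSS) on $\cX\subseteq\R^n$ if each entry $(J_\mu)_{ij}$ is nonnegative throughout $\cX$ or nonpositive throughout $\cX$. Let $D_i$ be the diagonal matrix whose $j$th diagonal entry is $1$ in the first case and $0$ in the second (either value if both apply). The corner function $\mu_d$ has components
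\begin{equation}\label{eq:corner}
\mu_{d,i}(a,b)\triangleq\mu_i\big(D_ia+(I-D_i)b\big).
\end{equation}
\end{defn}

This is the tight decomposition function of \cite[Proposition 4]{ksy}.\footnote{We follow the description given there, in which $D_i$ selects the maximizing corner. The printed formula has a minus sign in place of the plus sign in \eqref{eq:corner}, corrected in \cite{hinf}. Also, the printed sign rule for $D_i$ must be read as giving $0$ for a nonzero Jacobian entry whose upper bound is $0$.} We need only the following property of it, which includes the width estimate of \cite[Lemma 3]{ksy}.

\begin{prop}[Corner Gaps]\label{prop:gaps}
Let $\mu$ be JSS with $\underline J_\mu\le J_\mu\le\overline J_\mu$ on $\cX$, and set $\oF_\mu\triangleq2\overline J_\mu^{\oplus}-\underline J_\mu$. For $z\in[b,a]\subseteq\cX$, the gaps $p_\mu\triangleq\mu_d(a,b)-\mu(z)$ and $q_\mu\triangleq\mu(z)-\mu_d(b,a)$ satisfy
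\[
p_\mu\ge0,\qquad q_\mu\ge0,\qquad p_\mu+q_\mu\le\oF_\mu(a-b).
\]
\end{prop}

\begin{proof}
On $\cX$ we have $|J_\mu|=2J_\mu^\oplus-J_\mu\le\oF_\mu$. Fix $i$. Walk from the corner $D_ib+(I-D_i)a$ to $z$, and on to the opposite corner, changing one coordinate at a time. Coordinate $j$ travels a total distance $a_j-b_j$, upward if $(D_i)_{jj}=1$ and downward otherwise. By the mean value theorem, a step of length $\delta$ in that coordinate raises $\mu_i$ by an amount between $0$ and $(\oF_\mu)_{ij}\delta$. Summing over the steps gives the three inequalities.
\end{proof}

\section{Problem Formulation}

\noindent\textbf{\emph{System Assumptions.}} The plant is
\begin{equation}\label{eq:plant}
x_t^+=f(x_t),\quad y_t=h(x_t),\quad x_t\in\cX\subseteq\R^n,\ t\in\mathbb T,
\end{equation}
with measured output $y_t\in\R^l$. In DT, $x_t^+=x_{t+1}$ and $\mathbb T=\{0,1,\dots\}$. In CT, $x_t^+=\dot x_t$ and $\mathbb T=[0,\infty)$; trajectories are then locally absolutely continuous, and relations involving time derivatives hold almost everywhere. As in \cite{ksy}, a known input is absorbed into $f$ and $h$, in which case the signs, bounds and local Lipschitz constants below are understood to be uniform in time.

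\begin{assumption}\label{as:init}
Vectors $\ux_0,\ox_0$ with $\ux_0\le x_0\le\ox_0$ are given.
\end{assumption}

\begin{assumption}\label{as:reg}
The mappings $f$ and $h$ are differentiable and locally Lipschitz, with known bounds $\underline J_f\le J_f\le\overline J_f$ and $\underline J_h\le J_h\le\overline J_h$ on $\cX$.
\end{assumption}

\begin{defn}[Correctness and Stability]
A system with state $(\ox_t,\ux_t)$ is a correct framer for \eqref{eq:plant} if $\ux_t\le x_t\le\ox_t$ for all $t\in\mathbb T$. It is stable, and is then called an interval observer, if in addition the width $\varepsilon_t\triangleq\ox_t-\ux_t$ tends to zero.
\end{defn}

\begin{problem}
Show directly that the observer of \cite{ksy}, recalled next, is correct for every gain and stable for the gains obtained from the LMIs of \cite{ksy}.
\end{problem}

\section{Analysis of the Interval Observer}

\subsection{Interval Observer Design}

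Choose matrices $A$ and $C$ for which
\[
\phi(x)\triangleq f(x)-Ax,\qquad\psi(x)\triangleq h(x)-Cx
\]
are JSS on $\cX$. For instance, each entry of $A$ and $C$ may be either of the corresponding Jacobian bounds. Proposition \ref{prop:gaps} then applies with the same matrices as in \cite{ksy}:
\begin{align*}
\oF_\phi&=2(\overline J_f-A)^\oplus-\underline J_f+A\ge0,\\
\oF_\psi&=2(\overline J_h-C)^\oplus-\underline J_h+C\ge0.
\end{align*}
Given a gain $L\in\R^{n\times l}$, split $M\triangleq A-LC$ as $M^\uparrow-M^\downarrow$, where
\begin{align*}
\text{DT:}\quad&M^\uparrow\triangleq M^\oplus,&&M^\downarrow\triangleq M^\ominus,\\
\text{CT:}\quad&M^\uparrow\triangleq M^{\rm d}+(M^{\rm nd})^\oplus,&&M^\downarrow\triangleq(M^{\rm nd})^\ominus,
\end{align*}
and define
\begin{align*}
g(z)&\triangleq Mz+\phi(z)-L\psi(z),\\
g_d(a,b)&\triangleq M^\uparrow a-M^\downarrow b+\phi_d(a,b)\\
&\qquad-L^\oplus\psi_d(b,a)+L^\ominus\psi_d(a,b).
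\end{align*}
Since $g=f-Lh$, the plant obeys $x_t^+=g(x_t)+Ly_t$. The observer of \cite{ksy} starts at $(\ox_0,\ux_0)$ and obeys
\begin{equation}\label{eq:obs}
\ox_t^+=g_d(\ox_t,\ux_t)+Ly_t,\quad\ \ux_t^+=g_d(\ux_t,\ox_t)+Ly_t.
\end{equation}
Hence the errors $\oer_t\triangleq\ox_t-x_t$ and $\uer_t\triangleq x_t-\ux_t$ satisfy
\begin{equation}\label{eq:err}
\oer_t^+=g_d(\ox_t,\ux_t)-g(x_t),\quad\uer_t^+=g(x_t)-g_d(\ux_t,\ox_t).
\end{equation}

\begin{assumption}\label{as:dom}
The observer runs inside $\cX$, that is, $\cX_t\triangleq[\min(\ux_t,\ox_t),\max(\ux_t,\ox_t)]\subseteq\cX$ for all $t\in\mathbb T$.
\end{assumption}

This is automatic if $\cX=\R^n$. It is implicit in \cite{ksy}, where Proposition 4 and Lemma 3 use the Jacobian signs and bounds throughout the observer's interval. We do not assume that $\ux_t\le\ox_t$ for $t>0$.

\subsection{Observer Correctness (Framer Property)}

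Both theorems rest on the next lemma. In it, $\Theta\triangleq(M^\uparrow)^{\rm d}$ and
\[
G_L\triangleq M^\uparrow+M^\downarrow+\oF_\phi+|L|\oF_\psi.
\]

\begin{lem}[Error Bounds]\label{lem:main}
If $z\in[b,a]\subseteq\cX$, then
\begin{gather}
\begin{aligned}
g_d(a,b)-g(z)&\ge\Theta(a-z),\\
g(z)-g_d(b,a)&\ge\Theta(z-b),
\end{aligned}\label{eq:low}\\
g_d(a,b)-g_d(b,a)\le G_L(a-b).\label{eq:up}
\end{gather}
\end{lem}

\begin{proof}
Since $M=M^\uparrow-M^\downarrow$ and $L=L^\oplus-L^\ominus$, the two left-hand sides in \eqref{eq:low} equal, respectively,
\begin{align*}
&M^\uparrow(a-z)+M^\downarrow(z-b)+p_\phi+L^\oplus q_\psi+L^\ominus p_\psi,\\
&M^\uparrow(z-b)+M^\downarrow(a-z)+q_\phi+L^\oplus p_\psi+L^\ominus q_\psi,
\end{align*}
with the gaps of Proposition \ref{prop:gaps}. Every matrix and vector here is nonnegative, except possibly the diagonal $\Theta$ of $M^\uparrow$. Dropping everything else gives \eqref{eq:low}. Adding the two lines and using $p_\mu+q_\mu\le\oF_\mu(a-b)$ gives \eqref{eq:up}.
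\end{proof}

\begin{thm}[Correct Interval Framer]\label{thm:correct}
Let $L$ be any gain, and suppose Assumptions \ref{as:init}--\ref{as:dom} hold. Then the observer \eqref{eq:obs} satisfies $\ux_t\le x_t\le\ox_t$ for all $t\in\mathbb T$.
\end{thm}

\begin{proof}
In DT, $\Theta\ge0$. By \eqref{eq:err} and \eqref{eq:low}, nonnegative errors at time $t$ give nonnegative errors at time $t+1$, and the claim follows by induction.

In CT, we show that $V_t\triangleq\|\oer_t^\ominus\|^2+\|\uer_t^\ominus\|^2$ vanishes on every interval $[0,T]$. Write $\cX_t=[b,a]$, and let $z$ be the point of $\cX_t$ nearest to $x_t$. Then
\begin{align*}
a-\ox_t=\ux_t-b&=(\oer_t+\uer_t)^\ominus\le\oer_t^\ominus+\uer_t^\ominus,\\
|z-x_t|&=(x_t-a)^\oplus+(b-x_t)^\oplus\le\oer_t^\ominus+\uer_t^\ominus.
\end{align*}
Thus $a,z,b$ lie within $\sqrt{2V_t}$ of $\ox_t,x_t,\ux_t$, respectively. The mappings $\phi$ and $\psi$ are Lipschitz on the compact set $\bigcup_{t\le T}(\cX_t\cup\{x_t\})$. So \eqref{eq:low} at $(a,z,b)$, together with \eqref{eq:err}, gives a constant $c$ such that on $[0,T]$
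\[
\dot{\oer}_t\ge\Theta\oer_t-c\sqrt{V_t}\,\mathbf1,\qquad
\dot{\uer}_t\ge\Theta\uer_t-c\sqrt{V_t}\,\mathbf1.
\]
Any negative entry $s$ of $\oer_t$ or $\uer_t$ has $|s|\le\sqrt{V_t}$. As $\Theta$ is diagonal, it therefore satisfies $s\dot s\le(\|\Theta\|+c)V_t$. Summing over these at most $2n$ entries,
\[
\dot V_t=2\sum_{s<0}s\dot s\le kV_t,\qquad k\triangleq4n(\|\Theta\|+c).
\]
Hence $e^{-kt}V_t$ is nonincreasing, and $V_0=0$ forces $V_t=0$.
\end{proof}

\subsection{Stability}

We now turn to the main theorem.

\begin{thm}[Stability]\label{thm:stable}
Let $P\succ0$, $X\in\R^{n\times n}$ and $J\in\R^{l\times n}$, $J\le0$, satisfy the applicable condition below.

\noindent(i) (CT) $X$ is diagonal, $J^\top C$ is Metzler, and for some $\alpha>0$,
\begin{equation}\label{eq:ct}
\begin{bmatrix}\Omega&\Lambda\\ \Lambda^\top&-\alpha(X+X^\top)\end{bmatrix}\prec0,
\end{equation}
where $\Omega\triangleq W+W^\top$, $\Lambda\triangleq P+\alpha W^\top$ and
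\[
W\triangleq X^\top(A^{\rm m}+\oF_\phi)+J^\top(C-\oF_\psi).
\]

\noindent(ii) (DT) $-X$ is Metzler and
\begin{equation}\label{eq:dt}
\begin{bmatrix}-P&\Gamma\\ \Gamma^\top&P-X-X^\top\end{bmatrix}\prec0,
\end{equation}
where $\Gamma\triangleq(|A|+\oF_\phi)^\top X-(|C|+\oF_\psi)^\top J$.

Then $X$ is invertible. If Assumptions \ref{as:init}--\ref{as:dom} hold with the gain $L=-(X^\top)^{-1}J^\top$, then \eqref{eq:obs} is an interval observer, and $\|\varepsilon_t\|\le\kappa e^{-\gamma t}\|\varepsilon_0\|$ for constants $\kappa,\gamma>0$ that do not depend on the trajectory.
\end{thm}

\begin{proof}
The lower right block of either LMI gives $X+X^\top\succ0$, so $X$ is invertible. Next, $L\ge0$. Indeed, each column $v$ of $L$ has $X^\top v\ge0$, because $X^\top L=-J^\top$. In both cases $X^{\rm nd}\le0$, and $v^\oplus,v^\ominus$ have disjoint supports, so $(v^\ominus)^\top X^\top v^\oplus\le0$. Therefore
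\[
0\le(v^\ominus)^\top X^\top v\le-(v^\ominus)^\top X^\top v^\ominus,
\]
which forces $v^\ominus=0$. Moreover, Theorem \ref{thm:correct} and \eqref{eq:up} give
\begin{equation}\label{eq:width}
\varepsilon_t\ge0,\qquad\varepsilon_t^+\le G_L\varepsilon_t.
\end{equation}

(i) Here $X$ is a positive diagonal matrix, so $-LC=X^{-1}J^\top C$ is Metzler. The triangle inequality off the diagonal gives $M^\uparrow+M^\downarrow=(A-LC)^{\rm m}\le A^{\rm m}-LC$. With $|L|=L$ and $XL=-J^\top$, this yields $XG_L\le W$. By \eqref{eq:width},
\[
\tfrac{d}{dt}\,\varepsilon_t^\top X\varepsilon_t\le2\varepsilon_t^\top W\varepsilon_t=\varepsilon_t^\top\Omega\varepsilon_t\le-2\gamma\,\varepsilon_t^\top X\varepsilon_t
\]
for some $\gamma>0$, since $\Omega\prec0$. Integrating proves the claim.

(ii) Let $G\triangleq|A|+\oF_\phi+L(|C|+\oF_\psi)$, so that $\Gamma=G^\top X$. Since $L\ge0$, we have $M^\uparrow+M^\downarrow=|A-LC|\le|A|+L|C|$, and so $0\le G_L\le G$. Induction on \eqref{eq:width} gives $0\le\varepsilon_t\le G^t\varepsilon_0$. Now multiply \eqref{eq:dt} by $[\,I\ \ G^\top]$ on the left and by its transpose on the right. The terms containing $X$ cancel, leaving $G^\top PG-P\prec0$. Thus $G$ is a strict contraction in the norm $(v^\top Pv)^{1/2}$, which proves the claim.
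\end{proof}

Theorem \ref{thm:stable} contains \cite[Theorem 2]{ksy}, which asks for \eqref{eq:ct} for all $\alpha>0$, adds the constraint $J^\top C\le0$ in DT, and concludes that $\varepsilon_t\to0$. Note also that the proof uses \eqref{eq:ct} only through $\Omega\prec0$ and $X\succ0$.

Finally, if $\cX$ is a closed interval, the usual saturation device makes Assumption \ref{as:dom} unnecessary, at the price of a small change to the observer. Let $\pi$ be the entrywise projection onto $\cX$, and replace each $\mu\in\{\phi,\psi\}$ by $\mu\circ\pi$, keeping $D_i$ and $\oF_\mu$. Nothing changes along the plant trajectory. On all of $\R^n$, the function $\mu_i\circ\pi$ is monotone in its $j$th variable, in the same direction as $\mu_i$, with Lipschitz constant $(\oF_\mu)_{ij}$. The proofs use nothing else about $\mu$, so both theorems hold for the saturated observer under Assumptions \ref{as:init} and \ref{as:reg} alone.

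\section{Illustrative Examples}

The first example applies the reduced CT condition, and the second shows why Assumption \ref{as:dom} is needed.

\subsection{CT System Example}

On $\cX=\R^2$, consider the unstable plant
\[
\dot x_1=x_1+x_2,\qquad\dot x_2=\sin x_1-3x_2,\qquad y=x_1.
\]
Take $\phi(x)=[\,0\ \ \sin x_1-x_1]^\top$, $C=[\,1\ \ 0\,]$, $\oF_\psi=0$, $X=I$ and $J=[\,-4\ \ 0\,]$. Then $J^\top C$ is diagonal, hence Metzler, and
\[
A=\begin{bmatrix}1&1\\1&-3\end{bmatrix},\ \
\oF_\phi=\begin{bmatrix}0&0\\2&0\end{bmatrix},\ \
\Omega=\begin{bmatrix}-6&4\\4&-6\end{bmatrix}.
\]
The eigenvalues of $\Omega$ are $-2$ and $-10$. By part (i) of the proof, the gain $L=[\,4\ \ 0\,]^\top$ achieves $\|\varepsilon_t\|\le e^{-t}\|\varepsilon_0\|$. Neither $P$ nor $\alpha$ has to be found.

\subsection{DT System Example}\label{sec:dt}

For $\sigma\in\{1,-1\}$, consider the scalar plant
\[
x_{t+1}=f(x_t)\triangleq4\sigma(x_t^\ominus)^2,\qquad y_t=x_t,
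\]
with $\cX=[\ux_0,\ox_0]=[0,1]$. Since $f$ and $f'$ vanish on $\cX$, this set is invariant, and we may take $A=0$, $C=1$, $\oF_\phi=\oF_\psi=0$ and $\phi_d(a,b)=f(a)$. The values $P=X=1$ and $J=-\frac12$ satisfy all the DT design conditions of \cite{ksy} and give $L=\frac12$. Along the trajectory $x_t\equiv0$, the observer is
\[
\ox_{t+1}=-\tfrac12\ux_t+f(\ox_t),\qquad\ux_{t+1}=-\tfrac12\ox_t+f(\ux_t),
\]
so $[\ux_1,\ox_1]=[-\frac12,0]\not\subseteq\cX$. If $\sigma=1$, then $\ux_2=1>x_2$, and correctness fails. If $\sigma=-1$, induction gives $\ox_t\ge0$ and $\ux_t\le-\frac12$ for all $t\ge1$, and stability fails. Hence Assumption \ref{as:dom} cannot be deleted from either theorem.

\section{Conclusion}

The correctness and stability theorems of \cite{ksy} were proved in CT and DT from one pair of error identities, under the condition, tacit in that paper, that the observer runs where the Jacobian signs and bounds are valid. The argument needs only elementary calculus and quadratic forms. It also gives exponential convergence, removes the constraint $J^\top C\le0$ in DT, and reduces the CT LMI to its diagonal blocks. The noisy and multiple-gain designs of \cite{hinf,chapter}, which were not treated here, are natural candidates for the same approach.

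\end{document}
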